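# Analysis of Knowledge Transfer beyond the Kernel Regime: Unaligned Hints Make Networks of Any Depth Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network often learns better from a teacher's soft labels or hidden features than from class labels. Existing explanations restrict the inputs or the weights, or assume that the student knows which feature belongs to which neuron. We prove that none of these restrictions is needed for efficient learning. Suppose that every neuron of a ReLU or threshold network is an *unknown* linear function of a vector supplied during training. This vector may mix all layers with arbitrary irrelevant information. Then the network can be learned in polynomial time, for every depth, all weights and every input distribution. In particular, every two-layer ReLU teacher with an injective output layer can be learned from its logits. Learning the same teachers from their hard labels would solve a standard lattice problem. The result tolerates inverse-polynomial noise for threshold networks of any depth and ReLU networks of fixed depth. Our student is a stack of semidefinite programs, and it never needs to identify a neuron.

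## 1 Introduction

In knowledge transfer, each training example carries more than its label. The extra information may be the logits of a teacher [11], its hidden features [20], or any privileged information that is missing at test time [22]. Small neural networks are hard to learn from labels alone under cryptographic assumptions [7, 14]. The basic question is therefore whether a teacher can remove this hardness, and what it has to reveal in order to do so.

Panahi et al. [17] study a two-layer student whose $k$th neuron is regularized toward a given teacher feature. They analyze gradient flow in the kernel regime, with each neuron initialized close to its target. Phuong and Lampert [18] treat linear networks. Xie, Schmidt and Duchi [24] prove faster optimization for generalized linear models and rank-one approximation. These results describe training dynamics, and do not turn an intractable problem into a tractable one.

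Intermediate supervision is known to do so when the steps of a computation are shown separately [12, 23]. Each step is then its own simple learning problem. Daniely [6] goes further: layerwise SGD learns any collection of labels in which each is a low-degree polynomial threshold function of simpler ones, without knowing their order. However, the coordinates of a learned representation need not be simple. A weaker premise is the *linear representation hypothesis*, under which intermediate quantities are unknown linear functions of the representation. Boix-Adserà [4] used it to extract decision trees, and asked what it yields for more expressive classes.

Logits pose the same difficulty, since they are an unknown linear mixture of hidden neurons. Two-layer ReLU networks with an injective output layer can be recovered under Gaussian inputs [3] or suitably nondegenerate symmetric inputs [9]. Recent fully polynomial algorithms for a single output also use Gaussian inputs, together with positive output weights [8, 25]. To our knowledge, no polynomial-time algorithm was known for learning from logits under arbitrary inputs, even with one hidden layer and an injective output layer.

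**Contributions:**

i) We prove that the linear representation hypothesis alone makes all ReLU and threshold networks learnable in polynomial time (Theorem 1). This holds even for adversarially ordered examples.

ii) We deduce a distribution-free algorithm for learning from logits, and a cryptographic separation between soft and hard labels (Theorem 2).

iii) We extend the guarantee to noisy hints and to teachers that are occasionally wrong (Theorem 3).

iv) We introduce a test that certifies a prediction for all neurons of a layer at once, although none of them is known. This test is what permits arbitrary depth.

Our student does not share the teacher's architecture and is not trained by gradient descent. The results concern what can be learned in polynomial time, and the polynomials are large.

## 2 Problem Formulation

A *network* on $x\in\mathbb R^d$ is a sequence of $N$ units

$$h_j=\sigma_j(u_j),\qquad u_j=\beta_j+w_j^Tx+\sum_{i<j}v_{ji}h_i. \tag{1}$$

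Each $\sigma_j$ is the ReLU $\max(u,0)$, the threshold $\mathbf 1[u\ge0]$, or the identity. A unit has depth one if it reads no other unit. Otherwise its depth is one more than the largest depth it reads. We write $L\le N$ for a bound on the depth.

An example is a pair $(x,\phi)$, where $\phi\in\mathbb R^K$ is the *hint*. Certain designated coordinates of $\phi$ form the label. The hint need not be a function of $x$.

**Definition.** The hints *$\eta$-represent* the network if there are fixed *decoders* $c_1,\dots,c_N\in\mathbb R^K$ such that every example satisfies

$$|c_j^T\phi-h_j(x)|\le\eta\qquad(j=1,\dots,N). \tag{2}$$

Each label coordinate must correspond to a unit whose decoder is that coordinate vector.

In [17], the decoders are known coordinate vectors. Here the student knows neither the network nor the decoders of the hidden units. It knows only the numerical bounds in the theorems below.

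Learning proceeds in rounds. The student receives $x$, predicts the label, and then receives $\phi$. The sequence of examples is arbitrary. A *mistake* is a prediction that differs from the label. We call a rational number *$b$-bit* if its numerator and denominator are at most $2^b$ in absolute value.

## 3 Main Results on Learnability

### 3.1 What can be learned from hidden features?

**Theorem 1.** *Suppose that the hints $0$-represent a network, and that the examples, weights, biases and decoders have $b$-bit entries. There is a deterministic student that takes time $\mathrm{poly}(d,K,N,b)$ per round and makes at most $M=\mathrm{poly}(d,K,N,b)$ mistakes. In all but $M$ rounds, it computes before seeing $\phi$ a vector $\bar p$ with*

$$c_j^T\bar p=h_j(x)\qquad\text{for every }j.$$

The student thus reproduces every hidden unit exactly, in the teacher's own encoding. There is no assumption of margin, genericity or separation between neurons. The decoders may be linearly dependent, and the rest of $\phi$ may be unpredictable.

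### 3.2 What do soft labels add to hard labels?

Let $\mathcal T$ be the class of teachers with logits

$$f(x)=Ah(x)+Bx\in\mathbb R^K,\qquad \operatorname{rank}A=N, \tag{3}$$

where $h$ lists all units of a network (1). This class contains every two-layer network $A\,\mathrm{ReLU}(Wx+\beta)$ with $A$ injective. It also contains the deep residual networks

$$r_0=x,\qquad r_\ell=r_{\ell-1}+U_\ell\,\mathrm{ReLU}(W_\ell r_{\ell-1}+\beta_\ell),\qquad f=Er_L,$$

whenever $E[U_1\cdots U_L]$ is injective.

**Theorem 2.**

*(i) For teachers in $\mathcal T$ with $b$-bit parameters and inputs, a student that observes the logits predicts them exactly in all but $\mathrm{poly}(d,K,b)$ rounds, in polynomial time per round.*

*(ii) Suppose that the two-layer ReLU teachers in $\mathcal T$ are PAC learnable in polynomial time from the hard labels $\arg\max_kf_k(x)$, with any efficiently evaluable hypothesis. Then the $\tilde O(n^{1.5})$-unique shortest vector problem in dimension $n$ has a randomized polynomial-time algorithm.*

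Part (ii) is a short reduction to a theorem of Klivans and Sherstov [14]. The new half of the separation is part (i).

### 3.3 How accurate must the teacher be?

Put $n=1+d+K$ and define

$$a_j=\Big(\beta_j,\;w_j,\;\sum_{i<j}v_{ji}c_i\Big)\in\mathbb R^n.$$

Let $R\ge8$ be an integer such that, for all examples and units,

$$\|x\|,\|\phi\|\le R/4,\qquad \|a_j\|,\ \|c_j\|,\ \sum_i|v_{ji}|\le R. \tag{4}$$

Norms are Euclidean or Frobenius unless indicated. Set $\kappa=16n^3R^4$ and $C=6\kappa R$.

**Theorem 3.** *Assume (2) and (4), with $b$-bit examples and $b$-bit parameters $\gamma,\varepsilon\in(0,1]$.*

*(i) Suppose that all units are thresholds with $|u_j|\ge\gamma$, that labels lie in $\{0,1\}$, and that $\eta\le(\gamma^2/C)^3$. Then a student makes at most $M=O(Ln^4\log(nR/\gamma))$ mistakes.*

*(ii) Suppose that all units are ReLUs or identities, and that $\eta\le(\varepsilon/C^2)^{3^L}$. Count a prediction as a mistake if some coordinate is off by more than $\varepsilon$. Then a student makes at most $M=O(3^Ln^4\log(nR/\varepsilon))$ mistakes.*

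*In both cases the time per round is $\mathrm{poly}(M,b)$.*

*(iii) In these cases and in Theorem 1, suppose that $k$ examples violate (2) or the margin condition, while respecting the size bounds. Then a student that does not know $k$ makes at most $(k+1)(M+1)$ mistakes.*

The noise level in (i) does not depend on the depth.

### 3.4 Further Remarks

**The kernel regime.** Consider a student confined to a $D$-dimensional function space chosen independently of the teacher. By Bessel's inequality, its squared error averaged over the $2^d$ parities on the uniform cube is at least $1-D/2^d$, whatever hints it receives (compare [13]). Each parity is a logit of a two-layer teacher in $\mathcal T$ with $O(d)$ units. No such student of polynomial dimension can therefore satisfy Theorem 2(i).

**The assumptions.** The rank condition cannot simply be dropped. Scalar two-layer networks with any unbounded number of neurons are hard to learn if local pseudorandom generators with polynomial stretch exist [7]. The noise level for ReLU networks must also decrease with $R$. One can scale the hidden units below $\eta$ and compensate in their outgoing weights, after which zero decoders satisfy (2).

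**Probabilities.** Softmax probabilities at a known temperature determine the differences of the logits. The relevant matrix in (3) is then the matrix of row differences of $A$.

### 3.5 Consequences on Generalization

**Corollary.** *In Theorems 1, 2(i), 3(i) and 3(ii), let the examples be independent draws from any distribution, and let $M$ be the bound established in the proof. From*

$$(M+1)\big\lceil\alpha^{-1}\ln((M+1)/\zeta)\big\rceil$$

*examples, the student obtains with probability at least $1-\zeta$ a predictor whose mistake probability is at most $\alpha$. The predictor does not use the teacher at test time.*

## 4 Analysis and Insights

### 4.1 Predicting a neuron without finding it

Consider one unit $c^T\phi=\max(u,0)$, with $u$ linear in the input. Every example satisfies the quadratic relation

$$(c^T\phi)(c^T\phi-u)=0.$$

The data may satisfy many other quadratic relations, and we do not try to single this one out. We impose all of them on a candidate $p$, replacing $pp^T$ by a matrix $S\succeq pp^T$ to obtain a convex set. On this set $(c^Tp)(c^Tp-u)\le0$, so $c^Tp$ lies between $0$ and $u$. The correct value is the *upper endpoint* of that interval.

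The true hint therefore maximizes an unknown linear objective over a known convex set, and we learn objectives by cutting planes. We cannot observe whether $c^Tp$ is correct, because $c$ is unknown. We can, however, observe whether the set of surviving objectives is thin in the direction of the residual $p-\phi$. If it is, the prediction is accurate for all units at once. If it is not, we can cut.

Several ingredients have earlier sources. The semidefinite relaxation of a ReLU is due to Raghunathan, Steinhardt and Liang [19], who used it to verify known networks. Polynomial relations are learned from data in [16], and a linearized quadratic identity detects neurons in [9]. Learning an objective by cutting planes is studied in [10], and self-certifying linear prediction in [21].

### 4.2 The module

A *module* has a rational parameter $\rho\in(0,1]$. It processes pairs $(\xi,\phi)$, where $\xi\in\mathbb R^n$ has first coordinate $1$, $\|\xi\|\le R$ and $\|\phi\|\le R/4$. Define

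$$\mathcal B=\{(p,S):S\succeq pp^T,\ \operatorname{tr}S\le R^2/16\},\qquad \Psi_\xi(p,S)=(\xi,\;p\xi^T,\;S).$$

We view $\Psi_\xi(p,S)$ as a vector of dimension $D\le2n^2$. Put $m=Kn$ and $s=3nR^4\rho$.

The module stores a $D\times D$ matrix $G$, initially $\rho^6I$. It also stores an ellipsoid $\mathcal E\subset\mathbb R^{K\times n}$ with center $\Theta$, initially the ball of radius $R^2$ about zero. Write $\|\Psi\|_*^2=\Psi^TG^{-1}\Psi$.

**Prediction.** Given $\xi$, set $\Lambda=R^2\sum_{i,j}|\Theta_{ij}|+s$. Find $(p,S)\in\mathcal B$ within $s$ of the maximum of the concave function

$$J(p,S)=p^T\Theta\xi-\Lambda\max\{0,\ \|\Psi_\xi(p,S)\|_*^2-1\}, \tag{5}$$

and return $p$.

**Test.** Given $\phi$, let

$$\Psi=\Psi_\xi(\phi,\phi\phi^T),\qquad \Delta=(p-\phi)\xi^T,\qquad \omega=\max_{\theta\in\mathcal E}\langle\theta-\Theta,\Delta\rangle.$$

1. If $\|\Psi\|_*^2>1$, add $\Psi\Psi^T$ to $G$.
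2. Otherwise, if $\omega>4ms$, cut $\mathcal E$ with the halfspace $\langle\theta-\Theta,\Delta\rangle\le\omega/(2m)$.
3. Otherwise the module *passes* and its state is unchanged.

We call steps 1 and 2 *updates*.

### 4.3 The student

The student consists of $L$ modules. Let $\bar p^0=0$. Module $\ell$ receives $\xi^\ell=(1,x,\bar p^{\ell-1})$ and returns $p^\ell$. This is rounded to a vector $\bar p^\ell$ with $\|\bar p^\ell-p^\ell\|\le1$, as specified in the proofs. Since $\|p^\ell\|\le R/4$, every $\xi^\ell$ has norm at most $R$. The prediction consists of the label coordinates of $\bar p^L$.

When $\phi$ arrives, the modules are tested in order, and testing stops at the first update. A module therefore learns only from inputs that all earlier modules have certified.

## 5 Proofs

### 5.1 Tools

We use three standard algorithmic facts.

**Convex optimization** [5, Chapter 4]. A concave function can be maximized to additive error $s$ over a convex body with a membership oracle and known inner and outer balls. The time is polynomial in the input length and $\log(1/s)$. This applies to (5), since $\mathcal B$ contains an explicit ball about $(0,R^2I/(32K))$. Contracting a weak solution slightly toward that point makes it exactly feasible.

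**Shallow cuts** [5, Chapter 3]. In dimension $m\ge2$, the part of $\mathcal E$ retained in step 2 lies in a computable ellipsoid of volume at most $e^{-1/(20m)}\operatorname{vol}\mathcal E$. In exact arithmetic the ratio is

$$\frac{m+1/2}{m+1}\left(\frac{m^2-1/4}{m^2-1}\right)^{(m-1)/2}\le e^{-1/(8(m+1))}.$$

The difference absorbs the usual rounding and inflation. These keep all bit lengths polynomial in $m$, $\log R$ and the prescribed number of cuts.

**Simultaneous approximation** [15, Proposition 1.39]. Given $p\in\mathbb Q^K$ and rational $\delta\in(0,1)$, one can find in polynomial time $z\in\mathbb Z^K$ and an integer $q$ with

$$\|z-qp\|_\infty\le\delta,\qquad 1\le q\le2^{K(K+1)/4}\delta^{-K}.$$

### 5.2 Analysis of a Module

**Lemma 1.** *If step 1 makes no update, then $\langle\Theta,\Delta\rangle\ge-s$ and $\|\Psi_\xi(p,S)\|_*^2\le2$. If step 2 then cuts, every $\theta\in\mathcal E$ with $\langle\theta,\Delta\rangle\le s$ is retained.*

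*Proof.* The point $(\phi,\phi\phi^T)$ lies in $\mathcal B$ and pays no penalty in (5). Near-optimality of $(p,S)$ gives

$$\langle\Theta,\Delta\rangle+s\ \ge\ \Lambda\max\{0,\|\Psi_\xi(p,S)\|_*^2-1\}.$$

The right side is nonnegative. The left side is at most $\Lambda$, because $\|\Delta\|\le R^2$. This proves the first two claims. For the last, $\langle\theta-\Theta,\Delta\rangle\le2s<\omega/(2m)$. ∎

**Lemma 2.** *On any sequence of pairs, a module makes $O(n^4\log(R/\rho))$ updates. The number $T$ of updates of $G$ satisfies $T+1\le25n^2R/\rho$.*

*Proof.* An update of $G$ multiplies its determinant by $1+\|\Psi\|_*^2>2$. Since $\|\Psi\|^2\le R^4$, the arithmetic-geometric mean inequality gives

$$2^T\rho^{6D}\le\det G\le(\rho^6+TR^4/D)^D.$$

With $\tau=T/D$, it follows that

$$2^\tau\le(1+\tau)R^4/\rho^6\le2^{1+\tau/2}R^4/\rho^6.$$

Hence $\tau\le12\log_2(R/\rho)$ and $T\le24n^2\log_2(R/\rho)$, which implies the stated bound on $T+1$.

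Every $\theta$ with $\|\theta\|\le\rho$ has $\langle\theta,\Delta\rangle\le R^2\rho\le s$. By Lemma 1, $\mathcal E$ always contains this ball. Comparing volumes, there are at most $20m^2\ln(R^2/\rho)$ cuts. ∎

Let $\sigma$ be one of the three activations and let $\|a\|,\|c\|\le R$. We say that $(\sigma,a,c)$ *fits* a pair $(\xi,\phi)$ if

$$|c^T\phi-\sigma(a^T\xi)|\le\rho^3.$$

**Lemma 3.** *Suppose that $(\sigma,a,c)$ fits every pair on which a module has been tested, including the current one, and that the module passes. Put $u=a^T\xi$ and $t=c^Tp-\sigma(u)$. Then $|t|\le\kappa\rho$ for a ReLU or identity, and $|ut|\le\kappa\rho$ for a threshold.*

*Proof.* We proceed in three steps.

*The relation transfers to the prediction.* Let $e_1$ be the first coordinate vector. Define a linear functional of $(\xi,P,S)$ by

$$Q=\begin{cases}c^TSc-c^TPa&\text{for a ReLU},\\ c^TSc-c^TPe_1&\text{for a threshold},\\ c^TPe_1-a^T\xi&\text{for the identity}.\end{cases}$$

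Its coefficient vector, also denoted $Q$, has norm at most $2R^2$. On a fitted pair, write $c^T\phi=\sigma(u)+e$. The value of $Q$ at $\Psi_\xi(\phi,\phi\phi^T)$ is respectively

$$e^2+|u|e,\qquad e^2\pm e,\qquad e.$$

Since $|u|\le R^2$, each is at most $2R^2\rho^3$ in absolute value. By Lemma 2, at all times so far,

$$Q^TGQ\le4R^4\rho^6(T+1)\le100n^2R^5\rho^5.$$

Consider any test, past or current, in which step 1 makes no update. Lemma 1 and the Cauchy–Schwarz inequality give

$$|Q^T\Psi_\xi(p,S)|\le\sqrt{200n^2R^5\rho^5}\le r^2,\qquad r:=2nR^2\rho. \tag{6}$$

For the identity this reads $|t|\le r^2\le\kappa\rho$, and that case is finished.

*The unit's objective is never cut.* Put $g=c^Tp$, so that $c^TSc\ge g^2$.

For a ReLU, (6) yields $t^2+|u|t=g(g-u)\le r^2$. Hence $t\le r$. Take $\theta^*=ce_1^T$. Then

$$\langle\theta^*,\Delta\rangle=t-e\le r+\rho^3\le s.$$

For a threshold, (6) yields $g(g-1)\le r^2$, so $-r\le g\le1+r$. Considering the two signs of $u$ gives $ut\le R^2r$. Take $\theta^*=ca^T$. Then

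$$\langle\theta^*,\Delta\rangle=u(t-e)\le R^2(r+\rho^3)\le s.$$

In both cases $\theta^*$ is independent of the round and lies in the initial ball. By Lemma 1 it survives every cut.

*Passing gives the reverse inequality.* In the current round $\theta^*\in\mathcal E$ and $\omega\le4ms$. An ellipsoid is symmetric about its center, so

$$\langle\theta^*,\Delta\rangle\ge\langle\Theta,\Delta\rangle-\omega\ge-5n^2s=-15n^3R^4\rho.$$

Thus $t\ge-\kappa\rho$ for a ReLU, and $ut\ge-\kappa\rho$ for a threshold. Together with the upper bounds above, this proves the lemma. ∎

### 5.3 Proof of Theorems 1 and 3

Call a round *$\ell$-good* if modules $1,\dots,\ell$ pass. Every round is $0$-good, and module $\ell$ is tested only in $(\ell-1)$-good rounds. For a unit of depth at most $\ell$, put $\hat u_j=a_j^T\xi^\ell$. Then

$$\hat u_j-u_j=\sum_{i<j}v_{ji}\big(c_i^T\bar p^{\ell-1}-h_i\big), \tag{7}$$

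and only units of depth at most $\ell-1$ contribute.

In each case below, we prove by induction on $\ell$ a statement about *all* $\ell$-good rounds. The induction hypothesis then covers the whole history of module $\ell$, as Lemma 3 requires. Every round that is not $L$-good causes an update, so Lemma 2 bounds the number of such rounds. We take $M$ to be this bound.

**Proof of Theorem 1.** The numbers $h_j=c_j^T\phi$, and hence the $u_j$, are rationals of polynomial bit length. We can therefore choose an integer $R=2^{\mathrm{poly}(d,K,N,b)}\ge\max(8,K)$ with the following properties:

- The bounds (4) hold, with $\|a_j\|\le R-1$.
- Every nonzero $u_j$ satisfies $|u_j|\ge2/R$.
- For each unit and example there is a positive integer $H\le R$ such that $Hc_j$ and $Hh_j$ are integral and $\|Hc_j\|_1\le R$.

For the analysis, add $1/R$ to the bias of every threshold unit. This changes no unit value on any example and preserves (4). Every threshold unit now has $|u_j|\ge1/R$.

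Set $q_0=2^{K^2}(4R)^K$ and give every module the parameter

$$\rho=\frac1{2\kappa R^2q_0}.$$

To round $p$, apply simultaneous approximation with $\delta=1/(4R)$ and put $\bar p=z/q$. Then $q\le q_0$ and $\|\bar p-p\|\le1$. This way of restoring unknown rational equalities comes from [5, Chapter 6].

We claim that in every $\ell$-good round, $c_j^T\bar p^\ell=h_j$ for all units of depth at most $\ell$. The claim is empty for $\ell=0$. Assume it for $\ell-1$. By (7), $\hat u_j=u_j$ whenever module $\ell$ is tested. So $(\sigma_j,a_j,c_j)$ fits all the tested pairs. When the module passes, Lemma 3 gives

$$|c_j^Tp^\ell-h_j|\le\kappa\rho R.$$

Consequently,

$$|Hc_j^Tz-qHh_j|\le\|Hc_j\|_1\|z-qp^\ell\|_\infty+qH|c_j^Tp^\ell-h_j|\le\tfrac14+\tfrac12.$$

The left side is an integer, so it is zero. This proves the claim.

Since $\log(R/\rho)$ is polynomial, so is the total number of updates. Each $\bar p^\ell$ has denominator at most $q_0$ and norm at most $R$, so bit lengths do not grow with depth. Each $G$ is a sum of polynomially many matrices of polynomial bit length. The tools of Section 5.1 now give polynomial time per round. ∎

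**Proof of Theorem 3.** Let $\rho_\ell$ be the parameter of module $\ell$. Round each coordinate of $p^\ell$ to the nearest multiple of $\rho_\ell/(RK)$. This changes $c_j^Tp^\ell$ by at most $\rho_\ell$.

*(i)* Take every $\rho_\ell$ equal to $\rho=\gamma^2/C$. We claim that in $\ell$-good rounds, units of depth at most $\ell$ satisfy

$$|c_j^T\bar p^\ell-h_j|\le\frac\gamma{2R}.$$

By induction and (7), $|\hat u_j-u_j|\le\gamma/2$ whenever module $\ell$ is tested. Hence $\sigma_j(\hat u_j)=h_j$ and $|\hat u_j|\ge\gamma/2$. The unit fits because $\eta\le\rho^3$. By Lemma 3, its error after rounding is at most

$$\frac{2\kappa\rho}\gamma+\rho\le\frac{3\kappa\rho}\gamma=\frac\gamma{2R}.$$

In an $L$-good round, rounding the label coordinates to the nearest integer therefore gives the exact label.

*(ii)* Set $\rho_L=\varepsilon/C$ and $\rho_{\ell-1}=\rho_\ell^3/C$. Then

$$\rho_0=\sqrt C\,(\varepsilon/C^{3/2})^{3^L}\ge\eta.$$

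We claim that in $\ell$-good rounds, units of depth at most $\ell$ have error at most $3\kappa\rho_\ell$. By induction and (7),

$$|\hat u_j-u_j|\le3\kappa R\rho_{\ell-1}=\rho_\ell^3/2.$$

The activations are $1$-Lipschitz and $\eta\le\rho_{\ell-1}\le\rho_\ell^3/2$, so the unit fits. By Lemma 3, its error after rounding is at most

$$\kappa\rho_\ell+\rho_\ell^3/2+\rho_\ell\le3\kappa\rho_\ell.$$

In an $L$-good round, the prediction is thus within $3\kappa\rho_L+\eta\le\varepsilon$ of the label.

In both cases, summing Lemma 2 over the modules gives the stated $M$. The running time follows as in Theorem 1.

*(iii)* Restart the student whenever it makes a mistake in an $L$-good round. Lemma 2 holds for arbitrary examples, so each run contains at most $M+1$ mistakes. A run that ends in a restart must contain a violating example. There are therefore at most $k+1$ runs. ∎

### 5.4 Proof of Theorem 2 and the Corollary

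**Proof of Theorem 2.** *(i)* Take $\phi=(x,f(x))$ and append one identity unit for each logit. Since $A$ is injective,

$$h=(A^TA)^{-1}A^T(f-Bx).$$

The hints therefore $0$-represent a network with $N+K\le2K$ units. The decoders have polynomial bit length by Cramer's rule.

The logits also have polynomial bit length. Indeed, let $H$ be the product of the denominators of all parameters and input coordinates. By induction, a unit of depth $\ell$ is a multiple of $H^{-(\ell+1)}$, and each layer increases the logarithm of the magnitude bound by $O(b+\log(d+K))$. Theorem 1 applies.

*(ii)* Klivans and Sherstov [14] prove the following. If intersections of polynomially many halfspaces on $\{0,1\}^d$ are PAC learnable in polynomial time, with any efficiently evaluable hypothesis, then the stated lattice problem is solvable in polynomial time.

Write such an intersection as

$$\{x:w_j^Tx+\beta_j\le0\ \text{ for }j=1,\dots,k\},$$

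with integer coefficients of polynomial bit length. Let $h_j=\mathrm{ReLU}(w_j^Tx+\beta_j)$ and $h_0=\mathrm{ReLU}(1)$. Consider the two-layer teacher

$$f=\Big(h_0,\ 2\sum_{j=1}^kh_j,\ -h_1,\dots,-h_k\Big).$$

Its output matrix is injective. Inside the intersection, $f=(1,0,\dots,0)$. Outside, the second logit is at least $2$ and is the unique largest. The hard label is thus exactly membership in the intersection, so a learner for these teachers learns intersections of halfspaces. ∎

**Proof of the Corollary.** We use the standard conversion of [2]. Run the student until

$$k=\big\lceil\alpha^{-1}\ln((M+1)/\zeta)\big\rceil$$

consecutive rounds are $L$-good, and return its current state. At most $M+1$ states occur, and each is used for at most $k$ rounds. Suppose a state makes an update on a fresh example with probability greater than $\alpha$. It then survives $k$ rounds with probability at most $\zeta/(M+1)$. A union bound finishes the proof, since $L$-good rounds contain no mistakes. ∎

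## 6 Conclusions

A teacher that encodes the steps of a computation linearly makes that computation efficiently learnable. The student needs no knowledge of the encoding, no initialization near the teacher, and no assumption on the input distribution. Logits provide such an encoding whenever the output layer is injective, and they then make tractable a problem that is cryptographically hard from class labels.

We have not shown that gradient descent on a standard architecture attains these guarantees. Nor do we obtain the compression that motivates distillation in practice [1], since our student's size is polynomial in the hint dimension. Transcendental activations remain open, as does inverse-polynomial noise for ReLU networks of unbounded depth.

## References

[1] J. Ba and R. Caruana. Do deep nets really need to be deep? NeurIPS, 2014.

[2] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

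[3] A. Bakshi, R. Jayaram and D. P. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.

[4] E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053.

[5] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[6] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.

[7] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

[8] I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[9] R. Ge, R. Kuditipudi, Z. Li and X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR, 2019.

[10] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.

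[11] G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.

[12] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.

[13] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. COLT, 2020.

[14] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences* 75, 2009.

[15] A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 1982.

[16] R. Livni, D. Lehavi, S. Schein, H. Nachlieli, S. Shalev-Shwartz and A. Globerson. Vanishing component analysis. ICML, 2013.

[17] A. Panahi, A. Rahbar, C. Bhattacharyya, D. Dubhashi and M. Haghir Chehreghani. Analysis of knowledge transfer in kernel regime. arXiv:2003.13438.

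[18] M. Phuong and C. Lampert. Towards understanding knowledge distillation. ICML, 2019.

[19] A. Raghunathan, J. Steinhardt and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2018.

[20] A. Romero, N. Ballas, S. Ebrahimi Kahou, A. Chassang, C. Gatta and Y. Bengio. FitNets: Hints for thin deep nets. ICLR, 2015.

[21] A. L. Strehl and M. L. Littman. Online linear regression and its application to model-based reinforcement learning. NeurIPS, 2007.

[22] V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks* 22, 2009.

[23] N. Wies, Y. Levine and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. ICLR, 2023.

[24] A. Xie, L. Schmidt and J. Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230.

[25] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
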